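# Exact Representer Theorems for Infinite Task Learning in RKHSs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representer theorems reduce learning in a function space to finding finitely many numbers. Infinite Task Learning (ITL) fits a continuum of tasks, such as all conditional quantiles, by minimizing a loss integrated over a hyperparameter. Its representer theorem applies only once the integral has been replaced by a finite sum. We ask whether the original problem has a finite solution. For quantile regression with a Matérn kernel of smoothness $\nu\in(0,\infty]$ on the tasks, we prove that it always does if and only if $\nu=1/2$ (Laplace) or $\nu=\infty$ (Gaussian). The Gaussian solution is determined by a set of knots, whose number per observation is bounded independently of the sample size. As the regularization parameter $\lambda$ tends to zero, this number is $(2+o(1))\log(1/\lambda)/\log\log(1/\lambda)$, and the knots follow the arcsine law. For $\nu=3/2$ and small $\lambda$, the fitted quantile function instead oscillates infinitely often.

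## 1 INTRODUCTION

Many learning problems come in families indexed by a real number, for instance (i) the level in quantile regression (QR), or (ii) the relative price of the two errors in cost-sensitive classification (CSC). Takeuchi et al. (2013) learned such a family jointly with linear models. Their solution is piecewise linear in the index, so finitely many numbers describe the whole continuum exactly.

Brault et al. (2019) introduced Infinite Task Learning, which allows nonlinear models and controls the dependence on the task through a second kernel. They replace the integral over tasks by a quadrature with $m$ nodes, prove a representer theorem for the sampled problem, and suggest $m=\sqrt n$ for $n$ observations. Related work on function-valued outputs also resorts to approximation, by spectral truncation (Kadri et al., 2016; Laforgue et al., 2020) or by splines on a fixed grid (Lambert et al., 2022). The double representer theorem of Laforgue et al. (2020) is exact, but it places the dual variables in the span of the observed outputs. In ITL the outputs are constant functions of the task, while the dual variables are not.

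This leaves a basic question, which to our knowledge has not been raised: *does the solution of the unsampled ITL problem have a finite description, and how long is it?* The answer is not monotone in the smoothness of the task kernel. We make three contributions.

- We classify the Matérn task kernels that admit an exact finite representer theorem. They are the Laplace kernel and the Gaussian limit.
- For the Gaussian kernel we bound the size of the solution, show that the bound is asymptotically attained including its constant, and find the limiting distribution of the knots.
- In a well-specified statistical regime, we show that one knot per observation suffices.

Section 2 sets up the question and Section 3 answers it. Section 4 treats the statistical regime, and Section 5 concludes. Complete proofs are in the supplement.

## 2 FROM SAMPLED TO EXACT INFINITE TASK LEARNING

**Notations:** The task space is $\Theta=[0,1]$ with the uniform measure. Given kernels $k_{\mathcal X}\not\equiv0$ on the inputs and $k_\Theta$ on the tasks, the hypothesis space is the vector-valued RKHS $\mathcal H_K\simeq\mathcal H_{k_{\mathcal X}}\otimes\mathcal H_{k_\Theta}$. For a sample $(x_i,y_i)_{i=1}^n$, put $y=(y_i)_i$, $G=(k_{\mathcal X}(x_i,x_j))_{i,j}$ and $\kappa^2=\max_iG_{ii}$. The sample is *regular* if $G$ is invertible, and then $M=G^{-1}$. We write $D$ for the derivative in the task variable and
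$$T\alpha=\int_0^1k_\Theta(\cdot,t)\alpha(t)\,dt .$$

### 2.1 The integrated problem

We study ridge-penalized ITL without shape penalty:
$$h^*=\operatorname*{arg\,min}_{h\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\int_0^1v_i\big(\theta,y_i-h(x_i)(\theta)\big)\,d\theta+\frac\lambda2\|h\|_{\mathcal H_K}^2,\qquad\lambda>0, \tag{1}$$
where $v_i(\theta,u)=\max(a_i(\theta)u,\,b_i(\theta)u)$.

**Quantile Regression:** $(a_i,b_i)=(\theta-1,\theta)$ gives the pinball loss.

**Cost-Sensitive Classification:** here $y_i=\pm1$. Taking $(a_i,b_i)=(0,\theta)$ if $y_i=1$, and $(\theta-1,0)$ otherwise, gives the weighted hinge loss with its cost parameter rescaled to $[0,1]$.

The *residuals* are the functions $r_i=y_i-h^*(x_i)$. Call $\alpha=(\alpha_i)_i$ *adapted to* $(r,a,b)$ if, almost everywhere,
$$a_i\le\alpha_i\le b_i,\qquad\alpha_i=b_i\text{ where }r_i>0,\qquad\alpha_i=a_i\text{ where }r_i<0 .$$
The standard optimality conditions (Section S.1) provide an adapted $\alpha$ such that
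$$h^*(x)=\frac1{\lambda n}\sum_{i=1}^nk_{\mathcal X}(x,x_i)\,T\alpha_i. \tag{2}$$
This expansion still contains $n$ unknown functions.

### 2.2 Task kernels

Fix $\gamma>0$ and let $k_\Theta(\theta,t)=k_\nu(\theta-t)$. For $0<\nu<\infty$, the Matérn kernel $k_\nu$ has Fourier transform
$$c_\nu^{-1}(\gamma^2+\xi^2)^{-s},\qquad s=\nu+\tfrac12,$$
with $c_\nu$ chosen so that $k_\nu(0)=1$. Thus $k_{1/2}(u)=e^{-\gamma|u|}$. As usual, $\nu=\infty$ stands for the Gaussian kernel $k_\infty(u)=e^{-\gamma u^2}$.

### 2.3 Finite solutions

**Definition.** A function $h\in\mathcal H_K$ is *finite* if it is a finite linear combination of products $k_{\mathcal X}(\cdot,x)\Psi$, where $x$ is any input and $\Psi\in\mathcal H_{k_\Theta}$ represents a continuous functional of one of the forms
$$f\mapsto f^{(q)}(\tau)\qquad\text{or}\qquad f\mapsto\int_0^\tau t^qf(t)\,dt,\qquad\tau\in\Theta,\ q\in\{0,1,\dots\}.$$

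The first form covers the expansions of Brault et al. (2019), with arbitrary nodes. The second covers spline dual variables of any degree, with free knots. Our negative results exclude all of these, while our positive results use only the second form with $q\le1$.

## 3 REPRESENTER THEOREMS FOR THE EXACT PROBLEM

**Proposition 1 (Classification).** *Let $\nu\in(0,\infty]$. The QR solution of (1) is finite for every regular sample and every $\lambda>0$ if and only if $\nu\in\{1/2,\infty\}$.*

This follows from Propositions 2, 4 and 6 below.

### 3.1 The Gaussian kernel

**Proposition 2 (Representer, Gaussian).** *Let $\nu=\infty$, in QR or CSC. If $y_i\ne0$ and the integer $p\ge0$ satisfies*
$$\frac{(2p)!}{p!}>\frac{\gamma^p\kappa^2}{\lambda|y_i|}, \tag{3}$$
*then $r_i$ has at most $2p$ zeros. The solution $h^*$ is finite whenever all $y_i$ are nonzero or the sample is regular.*

*Sketch of proof.* After division by a Gaussian, the residual has a derivative of order $2p$ that never vanishes. Rolle's theorem gives the count.

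We call the zeros of the residuals *knots*. In QR with nonzero responses, (2) becomes
$$h^*(x)(\theta)=\frac1{\lambda n}\sum_{i=1}^nk_{\mathcal X}(x,x_i)\left(\int_0^1t\,k_\Theta(\theta,t)\,dt-\int_{S_i}k_\Theta(\theta,t)\,dt\right), \tag{4}$$
where $S_i=\{r_i<0\}$ is a finite union of intervals. The only unknowns are the endpoints of these intervals.

For example, if $\gamma=5$, $\kappa=1$ and $\lambda|y_i|\ge10^{-6}$, then $p=12$ satisfies (3). Observation $i$ then has at most 24 knots, whatever the value of $n$.

The bound is asymptotically attained on every regular sample.

**Proposition 3 (Number and location of the knots).** *Consider QR with $\nu=\infty$, a fixed regular sample, and an index with $y_i\neq0$. As $\lambda\to0$, the number of sign changes of $r_i$ in $(0,1)$ is*
$$N_i=(2+o(1))\,\frac{\log(1/\lambda)}{\log\log(1/\lambda)}.$$
*Their empirical distribution converges weakly to the arcsine law $d\theta/\big(\pi\sqrt{\theta(1-\theta)}\big)$.*

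*Sketch of proof.* The dual variable $\alpha_i$ is almost orthogonal to weighted polynomials of degree below this value. Yet it correlates with any polynomial that has the sign of $r_i$. If the knots were too few, or not arcsine distributed, a polynomial of too low a degree would correlate with it.

### 3.2 The Laplace kernel

**Proposition 4 (Representer, Laplace).** *Let $\nu=1/2$, in QR or CSC. For every regular sample and every $\lambda>0$, each $\alpha_i$ is piecewise affine with finitely many pieces. Hence $h^*$ is finite.*

*Sketch of proof.* The residuals solve a coupled second-order differential inclusion. Two successive rescalings show that they cannot all have zeros accumulating at a point without vanishing on that side of it. Induction on $n$ does the rest.

### 3.3 The other Matérn kernels

With the Gaussian kernel, the model meets a nonzero observation at isolated levels only. Finite smoothness leads to the opposite behaviour.

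**Proposition 5 (Interpolation).** *Consider QR with $\nu<\infty$ and a regular sample, and let $0<\eta<1/2$. For all sufficiently small $\lambda$,*
$$h^*(x_i)(\theta)=y_i\qquad\text{for all }i\text{ and all }\theta\in[\eta,1-\eta].$$

*Sketch of proof.* A localized energy decays geometrically along nested intervals that shrink to $[\eta,1-\eta]$.

Finiteness fails at the ends of this flat part. For some values of $\nu$ our proof uses the condition
$$\sum_{j\in P}\big[(M_{UU})^{-1}\big]_{ij}>0\qquad\text{whenever } i\in P\subseteq U\subseteq\{1,\dots,n\}. \tag{D}$$
This is an open condition on $G$, and it is automatic for $n=1$. It holds if $G$ is strictly diagonally dominant, because the Schur complements $(M_{UU})^{-1}$ inherit that property. It also holds if the off-diagonal entries of $M$ are nonpositive, because $(M_{UU})^{-1}$ is then entrywise nonnegative. The latter case includes the Laplace input kernel at any distinct real inputs.

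**Proposition 6 (No finite representer).** *Consider QR with $\nu\in(0,\infty)\setminus\{1/2\}$ and a regular sample with $y\ne0$. If $\nu\in\{5/2,9/2,13/2,\dots\}$, assume (D). For all sufficiently small $\lambda$:*

1. *$h^*$ is not finite;*
2. *if $\nu+1/2$ is an integer, some set $\{r_i\neq0\}$ has infinitely many components, so the fitted quantile function $h^*(x_i)$ has infinitely many local extrema.*

*Sketch of proof.* If $s=\nu+1/2$ is not an integer, a breakpoint of the dual variable creates a singularity on both sides, which a flat part cannot have. If $s$ is even, a residual leaving zero without oscillating would have the wrong sign. If $s$ is odd, it could not meet the boundary conditions at $\theta=1$.

**Remarks:**

- Relation to sampled ITL: with $m=\sqrt n$, the approximate solution has $n^{3/2}$ coefficients. For fixed $\gamma$ and $\kappa$, and $\lambda\min_i|y_i|\ge n^{-C}$, the exact Gaussian solution has only $O(n\log n/\log\log n)$ knots. In the limit of Proposition 3, the knots are distributed like Gauss–Legendre nodes, whereas Sobol points are uniform.
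- Models with bias: a ridge-penalized bias in $\mathcal H_{k_\Theta}$ amounts to adding a constant to $k_{\mathcal X}$, so it is covered.
- Relation to optimal control: infinite oscillation next to a flat arc is the chattering phenomenon of Fuller (1960). Berkovitz and Pollard (1967) met it in a scalar problem that combines an $L^1$ norm with a squared second derivative. Our sign argument for even $s$ adapts the parity argument of McDanell and Powers (1971). The additional work here is to show that the flat arc is present, and to handle odd and fractional orders.
- Relation to $L^1$ approximation: testing a dual function against a polynomial with the same sign changes is classical (Pinkus, 1989). Kroó and Peherstorfer (1987) studied the distribution of sign changes for best polynomial approximation. In Proposition 3 no degree is prescribed, and it has to be recovered from $\lambda$.

## 4 THE STATISTICAL REGIME

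Propositions 3, 5 and 6 fix the sample and let $\lambda$ decrease. If instead the model is correct and $\lambda$ decreases slowly with $n$, the solution is much simpler.

**Proposition 7 (One knot per observation).** *Consider QR with i.i.d. data and $\nu\in(1,\infty]$. Let $k_{\mathcal X}$ be bounded and measurable, with separable RKHS. Suppose there are $q\in\mathcal H_K$ and $c>0$ such that, for almost every $x$, $q(x)$ is the conditional quantile function and $Dq(x)\ge c$. If $\lambda_n\to0$ and $n\lambda_n^2\to\infty$, then with probability tending to one, (4) holds with $S_i=(\tau_i,1]$ for some $\tau_1,\dots,\tau_n\in\Theta$.*

*Sketch of proof.* The estimator converges in RKHS norm. This controls its task derivative, so each residual is strictly decreasing.

The whole continuum is then described by $n$ numbers, as many as a single kernel quantile regression needs.

## 5 CONCLUSION

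Among Matérn task kernels, only the Laplace and Gaussian kernels always give the exact ITL problem a finite solution. In the Gaussian case we determined the asymptotic number and location of its knots. We did not prove that (D) can be dropped from Proposition 6, although the classification does not depend on this. Other natural next steps are to include the non-crossing penalty and to design solvers that act directly on the knots.

---

# SUPPLEMENTARY MATERIAL

Constants $C$ may change from line to line. In statements about $\lambda\to0$, they may depend on the sample and the kernels, but not on $\lambda$.

## S.1 Optimality Conditions

The objective (1) is continuous and strongly convex, so $h^*$ exists and is unique. The functional $u\mapsto\int v_i(\theta,u(\theta))\,d\theta$ is continuous and convex on $L^2(\Theta)$, and its subgradients are the measurable selections of the pointwise subgradients. Moreover,
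$$\langle T\alpha_i,f\rangle_{\mathcal H_{k_\Theta}}=\int_0^1\alpha_if .$$
The chain rule for subdifferentials therefore gives (2) with an adapted $\alpha$.

Put $\varepsilon=\lambda n$ and $g=G\alpha/\varepsilon$, extended by zero outside $\Theta$. Then $h_i:=k_\nu*g_i$ extends $h^*(x_i)$ to $\mathbb R$, and $r_i=y_i-h_i$ extends the residual. Since $|\alpha_j|\le1$ and $|G_{ij}|\le\kappa^2$,
$$|g_i|\le\kappa^2/\lambda .$$
For $\nu<\infty$ we have
$$\mathcal Lh_i=g_i\quad\text{on }\mathbb R,\qquad\mathcal L=c_\nu(\gamma^2-D^2)^s. \tag{5}$$
For a regular sample, let $f_y=\sum_i(My)_ik_{\mathcal X}(\cdot,x_i)$, so that $f_y(x_i)=y_i$.

We say that $r$ has a *finite pattern* if $\Theta$ splits into finitely many intervals and points, on each of which the vector of signs of $r$ is constant.

## S.2 The Gaussian Kernel

Write $u=\theta-\frac12$ and $w=e^{-\gamma u^2}$.

**Proof of Proposition 2.** We have
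$$e^{\gamma u^2}r_i=y_ie^{\gamma u^2}-\int_{-1/2}^{1/2}e^{2\gamma ut-\gamma t^2}g_i(t+\tfrac12)\,dt .$$
The derivative $D^{2p}e^{\gamma u^2}$ is $e^{\gamma u^2}$ times an even polynomial with nonnegative coefficients and constant term $\gamma^p(2p)!/p!$. So the derivative of order $2p$ of the first term has modulus at least
$$|y_i|\,\gamma^p\,\frac{(2p)!}{p!}\,e^{\gamma u^2}.$$
Since $|2\gamma t|\le\gamma$ and $2\gamma ut-\gamma t^2\le\gamma u^2$, the same derivative of the integral has modulus at most $\gamma^{2p}e^{\gamma u^2}\kappa^2/\lambda$. Under (3), $D^{2p}(e^{\gamma u^2}r_i)$ never vanishes, and Rolle's theorem leaves at most $2p$ zeros.

Each $r_i$ is entire. Let $Z=\{i:r_i\equiv0\}$. For $i\notin Z$, $r_i$ has finitely many zeros in $\Theta$, so $\alpha_i$ is piecewise affine. Condition (3) holds for large $p$, so $Z$ is empty if all $y_i$ are nonzero.

In general, $i\in Z$ forces $y_i=0$ and $Tg_i=0$. Then $g_i=0$, because $\mathcal H_{k_\Theta}$ is dense in $L^2(\Theta)$. For a regular sample it follows that $\alpha_Z=-G_{ZZ}^{-1}G_{ZZ^c}\alpha_{Z^c}$ is piecewise affine too. By (2), $h^*$ is finite. ∎

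The next proof uses three classical facts.

- **(F1)** Expanding $e^{2\gamma uu'}$ in the kernel shows that, for finite sums,
$$\Big\|w\sum_jc_ju^j\Big\|_{\mathcal H_{k_\Theta}}^2\le\sum_jc_j^2\,\frac{j!}{(2\gamma)^j}.$$
- **(F2)** A monic polynomial $Q$ of degree $d$ satisfies $\int_0^1|Q|\ge4^{-d}$ (the Korkin–Zolotarev theorem).
- **(F3)** Among probability measures on $[0,1]$, the arcsine law is the unique minimizer of $\iint\log\frac1{|\theta-t|}\,d\sigma(\theta)\,d\sigma(t)$, and the minimum is $\log4$ (Saff and Totik, 1997, Chapter I).

**Proof of Proposition 3.** Let $\ell=\log(1/\lambda)$ and $N=N_i$. Since $(2p)!/p!\ge p^p$, Proposition 2 gives
$$N\le(2+o(1))\,\ell/\log\ell. \tag{6}$$

*Step 1: the dual variable is almost orthogonal to polynomials.* Let $J=\lceil\ell\rceil$ and $\psi=w\sum_{j\le J}(\gamma u^2)^j/j!$. For small $\lambda$,
$$0\le1-\psi\le\frac{(\gamma/4)^{J+1}}{(J+1)!}\le\lambda\quad\text{on }\Theta,\qquad\|\psi\|^2\le\sum_{j\le J}\binom{2j}j4^{-j}\le J+1 .$$
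Comparing $h^*$ with $f_y\otimes\psi$ in (1) gives $\|h^*\|^2\le C\ell$. By (2), $T\alpha_i=\varepsilon\sum_jM_{ij}h^*(x_j)$, so $\|T\alpha_i\|\le C\lambda\sqrt\ell$.

Let $Q$ be monic of degree $d$ with all its roots in $\Theta$. The absolute values of its coefficients in the variable $u$ sum to at most $(3/2)^d$. By (F1) and Cauchy–Schwarz,
$$\Big|\int_0^1\alpha_iwQ\Big|\le C^{d+1}\sqrt{d!}\ \lambda\sqrt\ell. \tag{7}$$

*Step 2: it correlates with polynomials of the right sign.* Suppose that $\tilde Q\in\{Q,-Q\}$ has the sign of $r_i$ almost everywhere outside a set $I$. Outside $I$ we have $\alpha_i\tilde Q\ge\theta(1-\theta)|Q|$. On $I$ the same inequality holds after subtracting $2|Q|$ from its right side. Applying (F2) to $\theta(\theta-1)Q$ gives
$$\Big|\int_0^1\alpha_iwQ\Big|\ge e^{-\gamma/4}4^{-d-2}-2\int_I|Q|. \tag{8}$$

Take $I=\emptyset$, and let the roots of $Q$ be the $N$ sign changes of $r_i$. Then (7) and (8) give
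$$\log N!\ge2\ell-\log\ell-C(N+1).$$
By (6), $N=o(\ell)$ and $\log N!\le N\log\ell$. Hence $N=(2+o(1))\ell/\log\ell$.

*Step 3: the limiting distribution.* Suppose that, along some sequence $\lambda\to0$, the empirical measures $\sigma_\lambda$ of the sign changes converge to a measure $\sigma$ other than the arcsine law.

For $\omega>0$, the function $\phi_\omega(t)=\min(\omega,\log(1/|t|))$ is continuous on $[-1,1]$, with values in $[0,\omega]$. By (F3) and monotone convergence, there are $\omega,\eta>0$ and a point $\theta$ of the support of $\sigma$ at which
$$\int\phi_\omega(\theta-t)\,d\sigma(t)>\log4+3\eta .$$
This inequality persists on an interval $I$, relatively open in $\Theta$, with $\sigma(I)>0$. The corresponding integrals against $\sigma_\lambda$ converge uniformly in $\theta$. So, for small $\lambda$ in the sequence, they exceed $\log4+2\eta$ on $I$, and $I$ contains at least $\sigma(I)N/2$ sign changes.

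Set $\delta=\min(\sigma(I)/2,\eta/\omega)$. Delete $2\lfloor\delta N/2\rfloor$ of the sign changes in $I$, and let $Q$ be the monic polynomial whose roots are the remaining ones. An even number was deleted, so $Q$ or $-Q$ has the sign of $r_i$ outside $I$. On $I$,
$$-\log|Q|\ge N(\log4+2\eta)-\delta N\omega\ge N(\log4+\eta).$$
The right side of (8) is therefore at least
$$4^{-N}\big(e^{-\gamma/4}/16-2e^{-\eta N}\big)=e^{-o(\ell)}.$$
But $d\le(1-\delta)N+2$, so the right side of (7) is at most $e^{-(\delta-o(1))\ell}$. This is a contradiction. Weak compactness of the probability measures on $\Theta$ completes the proof. ∎

## S.3 The Laplace Kernel

The energy in Step 1 below is a one-dimensional version of the monotonicity formula of Weiss (1999).

**Lemma S.1.** *Let $A$ be a symmetric positive definite $n\times n$ matrix, and let $a_i\le b_i$ be affine on $[0,\delta]$. Suppose that $r\in W^{2,\infty}((0,\delta);\mathbb R^n)$ satisfies $r''-\gamma^2r=A\beta$, with $\beta$ adapted to $(r,a,b)$. Then the sign vector of $r$ is constant on some interval $(0,\delta')$.*

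**Proof.** We use induction on $n$, the case $n=0$ being empty.

Suppose some $r_i$ has no zero in a punctured right neighbourhood of $0$. Then $\beta_i$ is affine there. The other coordinates, indexed by $I$, solve a system of the same form, with matrix $A_{II}$ and with $\beta_I$ and its bounds shifted by the affine function $A_{II}^{-1}A_{Ii}\beta_i$. The induction hypothesis applies.

We may thus assume that the zeros of every $r_i$ accumulate at $0$. In particular $r(0)=r'(0)=0$. We show that $r=0$ near $0$, using the following claim twice.

*Claim. Let $j\in\{0,1\}$. Suppose that this $r$ satisfies $r''-\gamma^2r=t^jA\beta$, with $\beta$ adapted to $(r,a,b)$ for some affine $a,b$. Put*
$$\varphi(u)=\sum_i\max\big(a_i(0)u_i,\ b_i(0)u_i\big).$$
*Then $a_i(0)\le0\le b_i(0)$ for all $i$, and $\varphi(r(t))=0$ for small $t$.*

We use the inner product $\langle u,u'\rangle=u^\top A^{-1}u'$ and its norm. Write $\beta=\beta^0+O(t)$, where $\beta^0$ is adapted to $(r,a(0),b(0))$.

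*Step 1: $r=o(t^p)$ for $p=j+2$.* Put $t=e^\sigma$ and $r(t)=t^pv(\sigma)$. By variation of constants, $v$, $\dot v$ and $\ddot v$ are bounded, and
$$\ddot v+(2p-1)\dot v+p(p-1)v=A\beta^0+O(e^\sigma). \tag{9}$$
Almost everywhere $\frac d{d\sigma}\varphi(v)=\beta^{0\top}\dot v$, because $\dot v_i=0$ almost everywhere on $\{v_i=0\}$. Hence the bounded function
$$E=\tfrac12\|\dot v\|^2+\tfrac12p(p-1)\|v\|^2-\varphi(v)$$
satisfies $\dot E=-(2p-1)\|\dot v\|^2+O(e^\sigma)$. So $\dot v$ is square integrable near $-\infty$. Being Lipschitz, it tends to zero there.

Let $v^*=\lim_lv(\sigma_l)$ with $\sigma_l\to-\infty$. Averaging (9) over $[\sigma_l,\sigma_l+1]$ gives $p(p-1)v^*=A\beta^*$, with $\beta^*$ adapted to $(v^*,a(0),b(0))$. If $U$ is the support of $v^*$, then
$$p(p-1)(A^{-1})_{UU}\,v_U^*=\beta_U^*,$$
so $v^*$ is determined by its signs. The set of limit points of $v$ is thus finite. It is also connected, so $v$ converges.

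Every coordinate of $v$ has zeros tending to $-\infty$, so the limit is $0$. Therefore $r=o(t^p)$ and $\beta^*=0$, which gives $a_i(0)\le0\le b_i(0)$.

*Step 2: $\varphi(r)=0$ near $0$.* The polytope $\mathcal P=A\prod_i[a_i(0),b_i(0)]$ contains $0$, and $\varphi(u)=\max_{z\in\mathcal P}\langle z,u\rangle\ge0$. The cone $\mathcal C$ generated by $\mathcal P$ is closed, and there is $c>0$ such that all its vectors of norm at most $c$ lie in $\mathcal P$.

Let $\Pi$ be the projection onto $\mathcal C$. Then $u-\Pi u$ lies in the polar cone, and $d(u)=\|\Pi u\|$ is the distance to that cone. So $d$ is convex. Where $d>0$, it has the locally Lipschitz gradient $e=\Pi u/d(u)$.

At $u=r(t)$, since $A\beta^0\in\mathcal C$ and $ce\in\mathcal P$,
$$d(r)\,\langle A\beta^0,e\rangle\ \ge\ \langle A\beta^0,r\rangle\ =\ \varphi(r)\ \ge\ \langle ce,r\rangle\ =\ c\,d(r).$$
Put $F=d\circ r$ and shrink $\delta$. By convexity of $d$, almost everywhere on $\{F>0\}$,
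$$F''\ge\langle e,r''\rangle\ge\gamma^2F+t^j(c-Ct)\ge ct^j/2 .$$
On a component of $\{F>0\}$, $F$ is convex and vanishes at the left endpoint. Hence it increases, and the component extends to $\delta$. If its left endpoint were $0$, we would have $F\ge ct^p/(2p(p-1))$, contrary to Step 1.

So $F=0$ near $0$. There $r$ lies in the polar cone, and $\varphi(r)=0$. This proves the claim.

*Step 3: conclusion.* Let $U=U(t)=\{i:r_i(t)\neq0\}$. Almost everywhere, $z=r''-\gamma^2r$ vanishes outside $U$. From $\beta=A^{-1}z$ we get $\beta_U=(A^{-1})_{UU}z_U$, and hence
$$|\beta|\le C|\beta_U|. \tag{10}$$

Apply the claim with $j=0$. Near $0$, $r_i>0$ is possible only if $b_i(0)=0$, and $r_i<0$ only if $a_i(0)=0$. Thus $\beta_U=O(t)$. By (10), $\tilde\beta=\beta/t$ is bounded by a constant $C'$, which we take larger than all $|a_i'|$ and $|b_i'|$.

Set $\tilde b_i=b_i'$ if $b_i(0)=0$, and $\tilde b_i=C'$ otherwise. Set $\tilde a_i=a_i'$ if $a_i(0)=0$, and $\tilde a_i=-C'$ otherwise. Then $r''-\gamma^2r=tA\tilde\beta$, and $\tilde\beta$ is adapted to $(r,\tilde a,\tilde b)$.

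These bounds are constant, so the claim with $j=1$ gives $\tilde\beta_U=0$ near $0$. By (10), $\beta=0$ there. Since $r(0)=r'(0)=0$, we conclude that $r=0$ near $0$. ∎

**Proof of Proposition 4.** Here $s=1$ and $c_\nu=1/(2\gamma)$. By (5),
$$r''-\gamma^2r=A\beta,\qquad A=2\gamma G/\varepsilon,\qquad\beta=\alpha-\gamma^2A^{-1}y .$$
The function $\beta$ is adapted to $r$ with shifted affine bounds. Apply Lemma S.1 on each side of each point of $\Theta$, using only the inner side at the endpoints. By compactness, $r$ has a finite pattern.

On each interval of the pattern, $U$ is fixed, $\beta_U$ is affine, and $z=A\beta$ vanishes outside $U$. So $z_U=((A^{-1})_{UU})^{-1}\beta_U$ is affine, and so are $\beta$ and $\alpha$. ∎

## S.4 Interpolation for Finite Smoothness

Let $B=\mathcal L^{1/2}$. The RKHS of $k_\nu$ on $\mathbb R$ is $H^s(\mathbb R)$, with norm $\|f\|_s=\|Bf\|_{L^2}$. Other Sobolev norms are written $\|\cdot\|_t$, and $\langle\cdot,\cdot\rangle$ is now the $L^2$ product.

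Energy proofs of compact support for higher-order local equations go back to Bernis (1984). We use a De Giorgi iteration with a separate estimate of the nonlocal tail, in the spirit of Di Castro et al. (2016).

**Lemma S.2.** *Let $s>1/2$ and $R,\delta>0$. Let $I$ be a compact interval and $I_j$ its closed $\delta2^{-j}$-neighbourhood. For all sufficiently large $\Lambda$, the following holds. If $f:\mathbb R\to\mathbb R^n$ satisfies $\|f\|_s\le R$, $\mathcal Lf\in L^2$ and*
$$f^\top\mathcal Lf\le-\Lambda|f|\quad\text{a.e. on }I_0,$$
*then $f=0$ on $I$.*

**Proof.** Choose smooth $\chi_j$ with values in $[0,1]$, equal to $1$ on $I_{2j+1}$, supported in $I_{2j}$, and with $|D^l\chi_j|\le C_l4^{jl}$. Define
$$E_j=\|\chi_jf\|_s^2+\Lambda\|\chi_jf\|_{L^1}.$$
Constants below do not depend on $j$, $f$ or $\Lambda$. Since $\Lambda\|\chi_0f\|_{L^1}\le|\langle Bf,B\chi_0f\rangle|\le CR^2$, we have $E_0\le E$ for such a constant $E$.

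*Localization.* By the mean value theorem and Peetre's inequality, the symbol $\hat B$ of $B$ satisfies
$$|\hat B(\xi+\zeta)-\hat B(\xi)|\le C(1+|\zeta|)^{1+|s-1|}(1+|\xi|)^{s-1}.$$
Young's inequality then gives $\|[B,\chi_j]u\|_{L^2}\le Cb^j\|u\|_{s-1}$, for some $b=b(s)\ge1$.

Fix $j\ge1$ and let $u=\chi_{j-1}f$, so that $\chi_ju=\chi_jf$. Use $B\chi_ju=\chi_jBu+[B,\chi_j]u$ together with $\|\chi_jBu\|_{L^2}^2\le\langle Bu,\chi_jBu\rangle$. This gives
$$\|\chi_jf\|_s^2\le2\langle Bu,B\chi_jf\rangle+Cb^{2j}\|u\|_s\|u\|_{s-1}. \tag{11}$$
Writing $u=f-(f-u)$ and using the hypothesis,
$$\langle Bu,B\chi_jf\rangle\le(\Gamma_j-\Lambda)\|\chi_jf\|_{L^1},\qquad\Gamma_j=\sup_{I_{2j}}|\mathcal L(f-u)|. \tag{12}$$

*The tail.* The operator $\mathcal L$ has a symbol of order $2s$. Away from the origin, its convolution kernel is therefore a function bounded by $C|t|^{-1-2s}$ (Stein, 1993, Chapter VI, §4).

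The function $f-u$ vanishes on $I_{2j-1}$ and is bounded by $|f|$. Split the complement of $I_{2j-1}$ into $\mathbb R\setminus I_1$ and the sets $I_{2l+1}\setminus I_{2l+3}$ for $0\le l\le j-2$. The first set is at distance at least $\delta/4$ from $I_{2j}$, and $|f|\le CR$ there by Sobolev embedding. The $l$-th set is at distance at least $\delta4^{-l-2}$, and there $|f|=|\chi_lf|\le CE_l^{1/2}$. Hence
$$\Gamma_j\le C\Big(R+\sum_{l\le j-2}16^{sl}E_l^{1/2}\Big). \tag{13}$$

*Iteration.* Put $\vartheta=1/(s+1)$. Interpolation gives
$$\|u\|_{s-1}\le C\|u\|_s^{1-\vartheta}\|u\|_{-1}^\vartheta\le C\|u\|_s^{1-\vartheta}\|u\|_{L^1}^\vartheta .$$
So, whenever $\Gamma_j\le\Lambda/2$, (11) and (12) yield
$$E_j\le Cb^{2j}\Lambda^{-\vartheta}E_{j-1}^{1+\vartheta/2}. \tag{14}$$

Let $\rho=\max(4\cdot256^s,\ b^{4/\vartheta})$, and suppose that $E_l\le E\rho^{-l}$ for all $l<j$. By (13), $\Gamma_j\le C(R+2\sqrt E)$, which is at most $\Lambda/2$ for large $\Lambda$. By (14),
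$$E_j\le C\Lambda^{-\vartheta}(E\rho)^{1+\vartheta/2}\rho^{-j}\le E\rho^{-j}$$
for large $\Lambda$. Neither threshold on $\Lambda$ depends on $j$. By induction $E_j\to0$, so $f=0$ on $I$. ∎

**Proof of Proposition 5.** Choose $\psi\in C_c^\infty(\mathbb R)$ equal to $1$ on $\Theta$. The competitor $f_y\otimes\psi|_\Theta$ has zero loss, so $\|h^*\|\le C$. Also
$$\|h_i\|_s^2=\int_0^1g_i\,Tg_i=\|h^*(x_i)\|_{\mathcal H_{k_\Theta}}^2 .$$
Thus $u=\psi y-(h_i)_i$ is bounded in $H^s$ uniformly in $\lambda$, and $u=r$ on $\Theta$.

By (5), $M\mathcal Lu=(\mathcal L\psi)My-\alpha/\varepsilon$, with $\alpha$ extended by zero. On $[\eta/2,1-\eta/2]$ we have $\alpha_ir_i\ge\eta|r_i|/2$, so
$$u^\top M\mathcal Lu\le-\Big(\frac\eta{2\varepsilon}-C\Big)\sum_i|u_i| .$$
For small $\lambda$, Lemma S.2 applies to $f=M^{1/2}u$, with $I=[\eta,1-\eta]$ and $\delta=\eta/2$. ∎

## S.5 Failure of Finite Representation

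**Proof of Proposition 6.** Suppose $h^*$ is finite. Then $h^*(x_i)$ represents a sum of finitely many point functionals and an integral against a piecewise polynomial. It also represents $f\mapsto\int g_if$. Testing with smooth functions supported away from those points shows that each $g_i$ is piecewise polynomial. We rule this out when $\lambda$ is small, and in particular small enough for Proposition 5 to apply.

**Case 1: $s$ is not an integer.** The kernel $k_\nu(t)$ is a multiple of $|t|^\nu K_\nu(\gamma|t|)$. The series of the Bessel function $K_\nu$ gives entire functions $E_1,E_2$, with $E_2(0)\neq0$, such that
$$k_\nu(t)=E_1(t^2)+|t|^{2\nu}E_2(t^2)\times\begin{cases}1,&2\nu\notin\mathbb N,\\ \log|t|,&\nu\in\mathbb N.\end{cases}$$
So, for each integer $l>2\nu$, $k_\nu^{(l)}(t)$ is asymptotic to a nonzero multiple of $|t|^{2\nu-l}$ on each side of $0$.

Choose $i$ with $y_i\neq0$. Then $h_i=y_i$ on an interval, so $g_i\not\equiv0$. Since $g_i$ is a compactly supported piecewise polynomial, for some $p\ge1$ the distribution $D^pg_i$ is a nonzero finite sum $\sum c_{\tau,q}\delta_\tau^{(q)}$. Outside its support $Z$, the function
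$$D^ph_i=\sum c_{\tau,q}\,k_\nu^{(q)}(\cdot-\tau)$$
is analytic. It vanishes on an interval, hence on a whole component of $\mathbb R\setminus Z$.

Let $\tau\in Z$ be an endpoint of this component, and let $q$ be maximal with $c_{\tau,q}\ne0$. For $l>2\nu$, $D^{p+l}h_i$ is asymptotic at $\tau$ to $c_{\tau,q}k_\nu^{(q+l)}(\cdot-\tau)$, which is unbounded. This is a contradiction.

**Preparation for integer $s\ge2$.** Now (5) is a linear differential equation with constant coefficients. If $g$ is piecewise polynomial, $r$ agrees with an entire function on each piece, and so has a finite pattern. The pattern is also finite if every set $\{r_i\ne0\}$ has finitely many components. Both assertions therefore follow once we show that a finite pattern is impossible. Assume that $r$ has one.

Put
$$\alpha^0=\varepsilon c_\nu\gamma^{2s}My=O(\varepsilon),\qquad\beta=\alpha-\alpha^0,\qquad z=G\beta/\varepsilon .$$
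Then $|z|\le C/\varepsilon$, $r\in C^{2s-1}(\mathbb R)$, and on $\Theta$,
$$c_\nu(D^2-\gamma^2)^sr=(-1)^{s+1}z. \tag{15}$$
On an interval of the pattern, let $U=\{i:r_i\ne0\}$ and $P=\{i:r_i>0\}$. By (15), $z$ vanishes outside $U$. Since $\beta=\varepsilon Mz$,
$$z_U=\varepsilon^{-1}(M_{UU})^{-1}\big(\mathbf 1_P-(1-\theta)\mathbf 1_U-\alpha^0_U\big). \tag{16}$$

For $\theta\ge1$, $h_i$ is $e^{-\gamma\theta}$ times a polynomial of degree less than $s$. So the $C^1$ function $W=(D+\gamma)^sr$ satisfies $W(1)=\gamma^sy$ and $W'(1)=0$. It vanishes near $1/2$ by Proposition 5, and it solves $c_\nu(D-\gamma)^sW=(-1)^{s+1}z$. With $\Phi(t)=t^{s-1}e^{\gamma t}/(c_\nu(s-1)!)$, variation of constants gives
$$\int_{1/2}^1\Phi(1-\theta)z(\theta)\,d\theta=(-1)^{s+1}\gamma^sy,\qquad\int_{1/2}^1\Phi'(1-\theta)z(\theta)\,d\theta=0. \tag{17}$$

**Case 2: $s$ is even.** Let $\theta_0\le1$ be maximal with $r=0$ on $[1/2,\theta_0]$. Since $y\ne0$, the first identity in (17) gives $(1-\theta_0)^s\ge\varepsilon/C$. As $s\ge2$, it follows that $1-\theta_0>\max_i|\alpha_i^0|$ for small $\lambda$. Near $\theta_0$ we then have $\theta-1-\alpha^0_i<0<\theta-\alpha_i^0$, and therefore
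$$z^\top Mr=\beta^\top r/\varepsilon\ge0. \tag{18}$$

Put $t=\theta-\theta_0$. For small $t>0$, $z$ is affine by (16). It is not identically zero, by (15) and the maximality of $\theta_0$. So $z=t^q(z_0+O(t))$, with $q\in\{0,1\}$ and $z_0\neq0$.

The Cauchy data of $r$ vanish at $\theta_0$. Since $s$ is even, (15) gives $r=-c\,t^{2s+q}(z_0+O(t))$ with $c>0$. Then $z^\top Mr<0$ for small $t>0$, contrary to (18).

**Case 3: $s\ge3$ is odd.** By (D) and (16), there are $\eta\in(0,1/2)$ and $C_1>0$, independent of $\lambda$, such that for small $\lambda$:

- (a) if $\theta\ge1-\eta$ and $i\in P$, then $z_i(\theta)>0$;
- (b) if $\theta<\theta_1:=1-C_1\varepsilon$ and $P=\emptyset$, then $z(\theta)\le0$ coordinatewise.

Apply Proposition 5 with this $\eta$. The causal Green function of $(D^2-\gamma^2)^s$ is a convolution power of $\sinh(\gamma t)/\gamma$, so it is positive. By (15), $r_i(\theta)$ is thus an integral of $z_i$ over $(1/2,\theta)$ against a positive weight.

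Suppose that some residual is positive somewhere in $(1/2,\theta_1)$, and let $\theta_2\ge1-\eta$ be the infimum of such points. Since the pattern is finite, some $r_i$ is positive just to the right of $\theta_2$, and $r_i(\theta_2)=0$. By (b), $z_i\le0$ on $(1/2,\theta_2)$, so $r_i(\theta_2)=0$ forces $z_i=0$ there.

By (a), $z_i>0$ after $\theta_2$ for as long as $r_i>0$. Hence $r_i$ cannot return to zero, and $z_i>0$ on $(\theta_2,1)$. This contradicts the second identity in (17).

Therefore $z\le0$ on $(1/2,\theta_1)$. For every $i$, the second identity in (17) now gives
$$\int_{1/2}^1\Phi'(1-\theta)|z_i|\,d\theta\le2\int_{\theta_1}^1\Phi'(1-\theta)|z_i|\,d\theta\le\frac C\varepsilon\,\Phi(C_1\varepsilon)\le C\varepsilon^{s-2}.$$
Since $\Phi\le\Phi'$ on $[0,1]$, the first identity yields $|y_i|\le C\varepsilon^{s-2}$. For small $\lambda$ this contradicts $y\neq0$. ∎

**Proof of Proposition 1.** Propositions 2 and 4 cover $\nu=\infty$ and $\nu=1/2$. For any other $\nu$, apply Proposition 6 to a single observation with $k_{\mathcal X}(x_1,x_1)>0$ and $y_1\ne0$. This sample is regular and satisfies (D). ∎

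## S.6 The Statistical Regime

**Proof of Proposition 7.** We use the standard comparison with the population solution (Steinwart and Christmann, 2008, Chapter 5).

Let $\mathcal R$ be the expected integrated pinball loss. It is convex and continuous on $\mathcal H_K$, and $q$ minimizes it. Conditional quantiles at levels in $(0,1)$ are unique, so every minimizer agrees with $q$ at almost every input. Let $q^*$ be the minimizer of least norm.

Let $\bar h_\lambda$ minimize $\mathcal R+\frac\lambda2\|\cdot\|^2$. Then $\|\bar h_\lambda\|\le\|q^*\|$ and $\mathcal R(\bar h_\lambda)\to\mathcal R(q^*)$ as $\lambda\to0$. Hence $\bar h_\lambda\to q^*$ weakly, and the norm bound makes the convergence strong.

The conditional law of $Y$ has no atoms. So $\mathcal R$ is Gâteaux differentiable, and $\lambda\bar h_\lambda=\mathbb E\,\xi(X,Y)$, where
$$\xi(x,y)=k_{\mathcal X}(\cdot,x)\ T\big(t\mapsto t-\mathbf 1\{y<\bar h_\lambda(x)(t)\}\big)$$
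is bounded in norm, uniformly in $\lambda$. The vector $\mathbb E\,\xi-\frac1n\sum_i\xi(x_i,y_i)$ is a subgradient of the objective (1) at $\bar h_\lambda$. Strong convexity and a variance bound give
$$\|h^*-\bar h_\lambda\|\le\frac1\lambda\Big\|\mathbb E\,\xi-\frac1n\sum_i\xi(x_i,y_i)\Big\|=O_{\mathbb P}\Big(\frac1{\lambda\sqrt n}\Big).$$
Thus $\|h^*-q^*\|\to0$ in probability.

For $\nu>1$ we have $\sup_\Theta|Df|\le C\|f\|_{\mathcal H_{k_\Theta}}$. So, with probability tending to one, $Dh^*(x_i)\ge c/2$ on $\Theta$ for all $i$. Each $r_i$ is then strictly decreasing, and $\alpha_i(t)=t-\mathbf 1\{t>\tau_i\}$ almost everywhere, for some $\tau_i\in\Theta$. Substituting in (2) gives (4). ∎
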